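# A cube-root law for the echelon buffer capacities of long Bernoulli production lines

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a serial line of Bernoulli machines operated under the echelon buffer (EB) policy, and we ask how large the echelon capacities must be to sustain a target throughput regardless of the length of the line. The machines may differ. We assume that the target is bounded away from zero and that the production probabilities exceed it and are bounded away from it and from one. The critical capacity for the last $m$ machines is their mean work-in-process (WIP) in a line without blocking, plus an explicit margin of order $m^{1/3}(\ln m)^{2/3}$. The target is met if all capacities include $1+\varepsilon$ times this margin and exceed a fixed constant. It is missed if a fixed fraction of the capacities of a long line include at most $1-\varepsilon$ times the margin. For identical machines and equal buffers, it follows that $R$ extra places in the last buffer reduce the long-line throughput gap between EB and CONWIP to a quantity asymptotic to an explicit multiple of $(\ln R)^2/R^2$, and that no finite $R$ closes it. We also show that in long lines the installation buffer policy needs asymptotically at least twice the WIP-cap that EB needs.

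## 1 Introduction

Storage space in a production line is most useful when it is shared, and most convenient when it is next to the machine that needs it. Under the traditional installation buffer (IB) policy, no space is shared. Under CONWIP, all space is pooled. The echelon buffer (EB) policy of Liberopoulos (2018) lies in between. The buffers remain distributed along the line, but a machine may use every buffer that follows it. CONWIP is the special case in which all space is in the last buffer.

In his experiments with 5- and 10-machine lines, Liberopoulos observed that an even distribution of space gives a lower throughput than CONWIP. This raises a question that, to our knowledge, has not been asked. How much space must be placed at the end of a long line to recover the benefit of pooling? More generally, how small can all the echelon capacities be at once, if a given throughput is required?

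The difficulty is that the EB policy imposes one WIP limit per machine, and these limits are nested. In a line without blocking, the WIP at the last $m$ machines has a standard deviation of order $\sqrt m$, which suggests a square-root safety margin. For Bernoulli machines whose rates are bounded away from the target and from one, we prove that the critical margin is instead of order $m^{1/3}(\ln m)^{2/3}$, and we find its constant. For identical machines and equal buffers, we deduce that a reserve of order $\epsilon^{-1/2}\ln(1/\epsilon)$ places brings the throughput within $\epsilon$ of the long-line CONWIP limit, no matter how long the line is.

The paper proceeds as follows. In Section 2, we describe the line and state the results. Section 3 discusses earlier work. In Section 4, we express the model in terms of departure times, and in Section 5, we decompose these times into passes through lines without blocking. We analyze one pass in isolation in Section 6 and the entire line in Section 7. Section 8 gives a numerical illustration, and Section 9 concludes.

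## 2 Description of the line and main results

We use the model of Liberopoulos (2018), except that we **number the machines from the end of the line**. Parts visit $M_N,M_{N-1},\ldots,M_1$ in this order. Time is discrete, the line starts empty, and $M_N$ is never starved. In every period, independently of everything else, $M_m$ completes a part with probability $p_m$ if it is neither starved nor blocked at the start of the period. We write $q_m=1-p_m$.

The buffer following $M_m$ has capacity $C_m\ge0$, $m=2,\ldots,N$. The echelon capacities are
$$K_m=1+C_2+\cdots+C_m,\qquad 1=K_1\le K_2\le\cdots\le K_N .$$
Under EB, $M_m$ is blocked when $K_m$ of the parts that it has completed are still in the line. The total WIP-cap is $K_N$. Under IB, $M_m$ is blocked when $1+C_m$ of the parts that it has completed have not left $M_{m-1}$. The total WIP-cap is then $K^I=\sum_{m=2}^N(1+C_m)$. We denote the long-run throughput by $\nu$.

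Let $\lambda$ be the target throughput. We fix $\delta>0$ and assume that
$$\lambda\ge\delta,\qquad \lambda+\delta\le p_m\le1-\delta,\quad m=1,\ldots,N. \tag{1}$$
Define
$$y_m=\frac{\lambda(1-\lambda)}{p_m-\lambda},\qquad Y_m=\sum_{r=1}^m y_r,\qquad 
h_m=\left(\frac{(\ln m)^2}{16}\sum_{r=1}^m\frac{p_rq_ry_r^2}{p_r-\lambda}\right)^{1/3}. \tag{2}$$
Here, $y_m$ is the mean number of parts at or waiting for $M_m$ in a line with infinite buffers and Bernoulli arrivals of rate $\lambda$. The quantity $h_m$ is the critical margin.

**Theorem 1.** *For every $\delta>0$ and $\varepsilon\in(0,1)$, there is a constant $A=A(\delta,\varepsilon)$ such that the following hold for every EB line and target satisfying (1).*

*(a) If $K_m\ge\max\{A,\;Y_m+(1+\varepsilon)h_m\}$ for $m=2,\ldots,N$, then $\nu\ge\lambda$.*

*(b) If, for some integer $n$ with $A\le n\le N$, at least $\varepsilon n$ indices $m\le n$ satisfy $K_m\le Y_m+(1-\varepsilon)h_m$, then $\nu<\lambda$.*

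Take the smallest integers allowed by (a). The last buffer then has bounded capacity, and for large $m$, $C_m$ is within $1+o(1)$ of the mean queue length $y_m$. The total WIP-cap is $Y_N+O(N^{1/3}(\ln N)^{2/3})$. No EB allocation, including CONWIP, can save a fixed fraction of this total in a long line. Otherwise, $K_m\le K_N\le Y_m$ would hold for a fixed fraction of the indices, and (b) would apply.

Next, consider identical machines, $p_m=p\in(0,1)$. Give every buffer $C\ge1$ places and add a reserve of $R\ge0$ places to the last buffer, so that $K_m=1+R+C(m-1)$ for $m\ge2$. Denote the throughput by $\nu_N(R)$, and let
$$\Delta=\sqrt{(1+C)^2-4pC},\qquad \nu^*=\frac{1+C-\Delta}{2},\qquad \beta=\left(\frac{p(1-p)C^2}{16(p-\nu^*)}\right)^{1/3}. \tag{3}$$

**Theorem 2.** *Fix $p$ and $C$.*

*(a) For fixed $R$, the throughput of CONWIP with the same total space tends to $\nu^*$ as $N\to\infty$.*

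*(b) The limit $\nu_\infty(R)=\lim_N\nu_N(R)$ exists and is strictly less than $\nu^*$ for every $R$. As $R\to\infty$,*
$$\nu^*-\nu_\infty(R)\sim\frac{p(1-p)C^2}{12\,\Delta}\,\frac{(\ln R)^2}{R^2}. \tag{4}$$
*The same relation holds for $\nu_N(R)$, uniformly in $N\ge R^3$.*

*(c) As $N\to\infty$, the least $R$ for which $\nu_N(R)\ge\nu^*$ is asymptotic to $\beta N^{1/3}(\ln N)^{2/3}$.*

Part (a) is known (see Section 3). It is included only to identify $\nu^*$. Our last result provides the comparison with IB.

**Theorem 3.** *Assume (1), and let $\varepsilon>0$. If $N$ is sufficiently large, depending only on $\delta$ and $\varepsilon$, every IB line with $K^I\le2Y_N-\varepsilon N$ has $\nu<\lambda$.*

Note that $K^I$ counts $N-1$ positions on the machines. In terms of buffer places alone, IB needs at least $2Y_N-N-o(N)$, whereas EB needs $Y_N+o(N)$.

## 3 Literature review

Liberopoulos (2018) introduced the EB policy and developed an approximate method for evaluating it. Liberopoulos (2020) compared numerically optimized buffer allocations under EB, IB, and CONWIP. Both works concern lines of fixed length.

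For long lines, Pestien and Ramakrishnan (1994) determined the limiting behavior of cyclic networks of geometric servers, which gives the CONWIP limit $\nu^*$. Martin (2002) studied the limiting throughput of long tandem lines with local blocking. Xia et al. (2007) gave conditions under which the throughput of growing fork/join networks with blocking stays bounded away from zero. The factor of two in Theorem 3 has a precedent, for identical exponential machines and equal buffers, in the flux bounds of Seppäläinen (1999) for the $K$-exclusion process. We know of no earlier result that gives the order of the margin in Theorem 1 or of the gap in (4).

Our tools come from last-passage percolation, whose connection with queues in series is classical (Glynn and Whitt 1991). Johansson (2000) established cube-root fluctuations for geometric weights. We use the discrete-time Burke theorem (Hsu and Burke 1976), in the local form employed by Balázs et al. (2006), and a generating function identity of Rains (2000). We prove the latter by the change-of-measure argument of Emrah et al. (2020), who used it to obtain sharp tail bounds.

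The power $2/3$ of the logarithm also appears in the maxima of the Airy processes (Pu 2023; Basu and Bhattacharjee 2024). The device of independent trials in disjoint strips, which we use in Section 7.2, is found in the latter paper. The strict inequality in Theorem 2(b) resembles the theorem of Basu et al. (2014) that an arbitrarily weak slow bond reduces the flux of an exclusion process.

The additional difficulty under EB is that the critical path can return from the last machine to any other machine, arbitrarily often and on all length scales. We handle this with the maximal inequality of Lemma 4 and the scale-by-scale estimate of Section 7.1.

## 4 Model of the line in terms of departure times

Let $S(m,k)$ be the processing time of part $k$ on $M_m$. These times are independent, with $P\{S(m,k)=t\}=p_mq_m^{t-1}$, $t\ge1$. Under EB, the time at which part $k$ leaves $M_m$ is
$$D(m,k)=S(m,k)+\max\{D(m+1,k),\,D(m,k-1),\,D(1,k-K_m)\}, \tag{5}$$
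where $D(m,k)=0$ if $k\le0$ or $m=N+1$. Under IB, the last argument is $D(m-1,k-1-C_m)$, and it is absent for $m=1$.

Let $T_k=D(1,k)$. Under either policy, the WIP levels form a finite Markov chain in which the empty state is reachable from every state. Hence, $T_k/k\to1/\nu$ almost surely. Induction in (5) shows that $\nu$ cannot decrease when a capacity is raised, and cannot increase when a machine is added upstream.

The following lemma is our means of bounding $\nu$ from above. Let $\mathcal F_k$ be generated by the processing times of parts $1,\ldots,k$. A superscript $j$ on a function of the processing times means that all part indices are shifted by $j$.

**Lemma 1.** *Let $\kappa\ge1$ be a bounded stopping time, and let $\Gamma$ be integrable and $\mathcal F_\kappa$-measurable, with $E\Gamma>0$. Suppose that, for some $m$ and all $j\ge0$,*
$$D(m,j+\kappa^j)\ge D(m,j)+\kappa^j/\lambda+\Gamma^j .$$
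*Then $\nu<\lambda$.*

*Proof.* Start from $j=0$ and repeatedly replace $j$ by $j+\kappa^j$. The successive pairs $(\kappa^j,\Gamma^j)$ are independent and identically distributed. Since $T_k\ge D(m,k)$, the strong law gives $1/\nu\ge1/\lambda+E\Gamma/E\kappa$. ∎

From now on, $c$ denotes a small positive constant that may change from line to line. All constants and error terms are uniform over the parameters satisfying (1). They may depend on $\delta$ and on fixed auxiliary parameters such as $\varepsilon$.

## 5 Decomposition of the EB-controlled line into passes

We call a pair $(m,k)$ a *site*. A *path* is a sequence of sites with steps $(m,k)\to(m-1,k)$ or $(m,k)\to(m,k+1)$. Its *weight* is the sum of $S$ over its sites. Let $G(x,x')$ be the largest weight of a path from $x$ to $x'$. Define
$$\rho_m=\frac{q_m\lambda^2}{(p_m-\lambda)^2},\qquad \Lambda_m=\sum_{r=1}^m\rho_r,\qquad \sigma_m^3=\sum_{r=1}^m\frac{p_rq_r(1-\lambda)^2}{\lambda(p_r-\lambda)^3}.$$
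By (1), the summands of $Y_m$, $\Lambda_m$, and $\sigma_m^3$ lie between two positive constants. Moreover,
$$h_m=\lambda\sigma_m\left(\tfrac14\ln m\right)^{2/3}. \tag{6}$$

For $x=(m,i)$ and $x'=(m',k)$, with $m\ge m'$ and $i\le k$, let
$$\bar G(x,x')=G(x,x')-\frac1\lambda\Big(k-i+1+\sum_{r=m'}^m y_r\Big),\qquad d(x,x')=k-i+1-\sum_{r=m'}^m\rho_r .$$
The *centered weight* of a path from $x$ to $x'$ is its weight minus the same term that is subtracted in $\bar G$. We abbreviate $G((m,i),(1,k))$ to $G(m,i;k)$, and likewise for $\bar G$.

A *pass* is a triple $(j,m,k)$ with $j\ge0$, $2\le m\le N$, and $k\ge j+K_m$. It begins at $j$, ends at $k$, and has *length* $g=k-j$. It describes the delay that arises when the exit of part $j$ unblocks $M_m$ and the effect travels to the exit of part $k$. With $s_m=K_m-Y_m$, its *excess* is
$$X(j,m,k)=G(m,j+K_m;k)-\frac{k-j}\lambda=\bar G(m,j+K_m;k)-\frac{s_m-1}{\lambda}. \tag{7}$$
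The excess depends only on parts $j+1,\ldots,k$. By (5), every pass satisfies
$$T_k\ge T_j+(k-j)/\lambda+X(j,m,k). \tag{8}$$

Conversely, trace (5) backwards from $(1,k)$ to $(N,1)$, always following a maximizing argument. Cut the resulting sequence whenever the third argument is used at a machine $m\ge2$. This produces a *chain* of passes $(k_{i-1},m_i,k_i)$, possibly empty, which leads from some $k_0\ge1$ to $k$ and satisfies
$$T_k-\frac k\lambda=\bar G(N,1;k_0)+\frac{Y_N}\lambda+\sum_i X(k_{i-1},m_i,k_i). \tag{9}$$
This decomposition is exact. The target is met unless some chain accumulates excess at a positive rate.

Informally, passes of length about $m$ offer about $m^{1/3}$ nearly independent trials. In each, $\bar G$ exceeds $z\sigma_m$ with probability about $\exp(-\frac43z^{3/2})$. Balancing these two numbers gives (6). The next two sections make this reasoning rigorous.

## 6 Analysis of a pass in isolation

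### 6.1 An exponential identity

Let $\theta_0=\delta/8$. For $|u|\le2\theta_0$, put $\alpha(u)=(1-\lambda)e^u$. Then $q_m+\delta/2\le\alpha(u)\le1-\delta/2$. Define
$$\phi(u)=\ln\frac{\alpha(u)}{1-\alpha(u)},\qquad \psi_m(u)=\ln(\alpha(u)-q_m).$$
Let $I^u$ and $J_m^u$ be geometric on $\{1,2,\ldots\}$, with failure probabilities $\alpha(u)$ and $q_m/\alpha(u)$, respectively. Take $u\le0\le v$ with $\theta=v-u\in(0,\theta_0]$. Direct substitution gives
$$e^{\theta t}P\{I^u=t\}=e^{\phi(v)-\phi(u)}P\{I^v=t\},\qquad e^{\theta t}P\{J_m^v=t\}=e^{\psi_m(v)-\psi_m(u)}P\{J_m^u=t\}. \tag{10}$$

Consider machines $M_n,\ldots,M_1$ without blocking. Let $I_1,I_2,\ldots$ have the law of $I^u$, and let $J_m$ have the law of $J_m^v$. These variables are independent of each other and of $S$. Define
$$H(n+1,k)=\sum_{i=1}^kI_i,\qquad H(m,0)=\sum_{r=m}^nJ_r,$$
$$H(m,k)=S(m,k)+\max\{H(m+1,k),H(m,k-1)\},\quad m\le n,\ k\ge1,$$
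$$Z(m,k)=\exp\Big\{\theta H(m,k)-k[\phi(v)-\phi(u)]-\sum_{r=m}^n[\psi_r(v)-\psi_r(u)]\Big\}.$$
The first assertion below is the identity of Rains (2000).

**Lemma 2.** *For $1\le m\le n+1$ and $k\ge0$, $EZ(m,k)=1$. If $\mathcal K$ is a set of $L$ consecutive positive integers, then*
$$E\max_{k\in\mathcal K}Z(m,k)=O(1+L\theta^2).$$

*Proof.* Let $I$, $J$, and $S$ be independent, with the laws of $I^u$, $J_r^u$, and $S(r,1)$. The product of the failure probabilities of $I$ and $J$ is $q_r$. Therefore, $\min(I,J)$ has the law of $S$ and is independent of $I-J$. It follows that
$$\big(S+(I-J)^+,\;S+(J-I)^+\big)\quad\text{has the law of}\quad(I,J).$$
This is the map by which the recursion for $H$ transforms the increments
$$H(r+1,k)-H(r+1,k-1)\quad\text{and}\quad H(r,k-1)-H(r+1,k-1)$$
into $H(r,k)-H(r,k-1)$ and $H(r,k)-H(r+1,k)$. Apply it for $k=1,2,\ldots$ on each machine in turn. We conclude that, if $J_m,\ldots,J_n$ have parameter $u$ instead of $v$, the increments of $H(m,\cdot)$ are independent copies of $I^u$.

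By (10), multiplying the probability measure by $Z(m,0)$ makes exactly this change of parameter. Under the new measure, $W_k=Z(m,k)/Z(m,0)$ is therefore a product of $k$ independent, identically distributed factors of mean one. This proves the first assertion.

The second moment of each factor is $\exp\{\phi(u+2\theta)-2\phi(u+\theta)+\phi(u)\}=e^{O(\theta^2)}$. By Doob's $L^2$ inequality, the maximum of the partial products of $\lceil\theta^{-2}\rceil$ consecutive factors has mean $O(1)$. It is independent of the preceding product, which has mean one. The set $\mathcal K$ is covered by at most $1+L\theta^2$ such blocks, which proves the second assertion. ∎

Differentiation gives
$$\phi'(0)=\frac1\lambda,\quad \phi''(0)=\frac{1-\lambda}{\lambda^2},\quad \psi_r'(0)=\frac{y_r}{\lambda},\quad \rho_r\phi''(0)+\psi_r''(0)=0,$$
$$\rho_r\phi'''(0)+\psi_r'''(0)=\frac{2p_rq_r(1-\lambda)^2}{\lambda(p_r-\lambda)^3}.$$
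Put $\chi(u)=\phi(u)-\phi(0)-u/\lambda$. This function is strictly convex and satisfies $\chi(u)\ge cu^2$. For any $\ell$, Taylor's formula applied to $\Lambda_m\phi+\sum_{r\le m}\psi_r$ yields
$$\begin{aligned}
\ell[\phi(v)-\phi(u)]+\sum_{r=1}^m[\psi_r(v)-\psi_r(u)]
={}&\frac{\theta(\ell+Y_m)}\lambda+(\ell-\Lambda_m)[\chi(v)-\chi(u)]\\
&+\frac{\sigma_m^3}3(v^3-u^3)+O(m\theta^4).
\end{aligned} \tag{11}$$

For each $\theta\in(0,\theta_0]$, there is a pair $u<0<v$ with $v-u=\theta$ and $\chi(u)=\chi(v)$. We call it *balanced*. Since $\chi(u)=\frac12\phi''(0)u^2(1+O(u))$, both $v$ and $-u$ equal $\theta/2+O(\theta^2)$. For the balanced pair, therefore,
$$\phi(v)-\phi(u)=\frac\theta\lambda,\qquad \sum_{r=1}^m[\psi_r(v)-\psi_r(u)]=\frac{\theta Y_m}\lambda+\Phi_m,\qquad \Phi_m=\frac{\sigma_m^3\theta^3}{12}+O(m\theta^4). \tag{12}$$

### 6.2 Upper bounds

**Lemma 3.** *If the paths from $x$ to $x'$ involve at most $m$ machines and $0<\theta\le\theta_0$, then*
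$$Ee^{\theta\bar G(x,x')}\le\exp\{-c|d(x,x')|\theta^2+O(m\theta^3)\}.$$

*Proof.* After relabeling, we may take $x=(m,1)$, $x'=(1,\ell)$, and $n=m$. Then $G(x,x')\le H(1,\ell)$. Apply $EZ(1,\ell)=1$ and (11), with $(u,v)=(0,\theta)$ if $\ell\le\Lambda_m$ and $(u,v)=(-\theta,0)$ otherwise. ∎

The next bound covers all starting sites at once, with no factor for their number. This is what preserves the constant in $h_m$.

**Lemma 4.** *Let $\mathcal K$ be a set of $L$ consecutive positive integers. For $0<\theta\le\theta_0$ and real $a$,*
$$\begin{aligned}
&P\{\bar G(m,i;k)\ge a\text{ for some }m\le n,\ k\in\mathcal K,\ 1\le i\le k\}\\
&\qquad\le O(1+L\theta^2)\exp\Big\{-\theta a+\frac{\sigma_n^3\theta^3}{12}+O(n\theta^4)\Big\}.
\end{aligned}$$

*Proof.* Use the balanced pair. Let $\mathcal E_{m,i,k}$ be the event that $(m,i,k)$ is the lexicographically first triple with $\bar G(m,i;k)\ge a$. This event depends only on the processing times of $M_1,\ldots,M_m$, so it is independent of $Z(m+1,i)$.

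We have $H(1,k)\ge H(m+1,i)+G(m,i;k)$. Hence, by (12),
$$Z(1,k)\ge Z(m+1,i)\,e^{\theta a-\Phi_m}\quad\text{on }\mathcal E_{m,i,k}.$$
The events are disjoint, and $EZ(m+1,i)=1$. Therefore,
$$E\max_{k\in\mathcal K}Z(1,k)\ge\exp\{\theta a-\max_{m\le n}\Phi_m\}\sum_{m,i,k}P(\mathcal E_{m,i,k}).$$
Lemma 2 and (12) complete the proof. ∎

### 6.3 Lower bound

Let $w_m=m^{2/3}\ln m$. We call a path from $x_0=(m,i)$ to a site of $M_1$ *straight* if all its sites $x$ satisfy $|d(x_0,x)|\le w_m$. Such paths exist for large $m$, because the $\rho_r$ are bounded. Let $U_m$ be the largest centered weight of a straight path from $x_0$. Its law does not depend on $i$.

**Lemma 5.** *Fix $\eta\in(0,1/16]$. For all sufficiently large $m$,*
$$P\{U_m\ge(1-8\eta)h_m/\lambda\}\ge m^{-1/3+\eta}.$$

*Proof.* We first show that, when $t$ is any fixed positive multiple of $(\ln m)^{1/3}$,
$$\ln Ee^{tU_m/\sigma_m}=t^3/12+o(t^3). \tag{13}$$
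Put $\theta=t/\sigma_m$. Then $m\theta^3=O(\ln m)$, $m\theta^4\to0$, and $w_m\theta^2$ has order $(\ln m)^{5/3}$.

Take $L>\Lambda_m+w_m$ and $z=(1,L)$. The map $(r,k)\mapsto(m+1-r,L+1-k)$ reverses the order of the machines, which preserves (1) and $\sigma_m$. It thus suffices to prove (13) for the largest centered weight $U$ of a path that starts on $M_m$, ends at $z$, and satisfies $|d(x,z)|\le w_m$ at all its sites. The law of $U$ does not depend on $L$.

*Step 1: upper bound in (13).* Apply Lemma 4 with $n=m$, $\mathcal K=\{L\}$, and $\theta+1/\sigma_m$ in place of $\theta$. Integrating the resulting tail bound gives
$$Ee^{\theta U}\le1+O(t)\,e^{(t+1)^3/12}.$$

*Step 2: lower bound in (13).* Use the system of Section 6.1 with $n=m$ and the balanced pair. The value $H(1,L)$ is the largest of the quantities
$$H(m+1,i)+G(m,i;L),\quad 1\le i\le L,\qquad\text{and}\qquad H(r,0)+G(r,1;L),\quad 1\le r\le m.$$
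By (12),
$$e^{\Phi_m-\theta/\lambda}Z(1,L)\le\max_{1\le i\le L}Z(m+1,i)\,e^{\theta\bar G(m,i;L)}+\sum_{r=1}^m b_rZ(r,0)\,e^{\theta\bar G(r,1;L)}, \tag{14}$$
where the numbers $b_r$ do not depend on $L$. The $Z$-factors on the right have mean one and are independent of $S$. By Lemma 3, the mean of the last sum tends to zero as $L\to\infty$ with $m$ fixed.

In the first term on the right of (14), we distinguish two kinds of paths. Those admitted in $U$ start within an interval of at most $2w_m+1$ parts. By Lemma 2, they contribute at most $O(1+w_m\theta^2)Ee^{\theta U}$ to the mean.

Every other path from $(m,i)$ visits a site $x$ with $|d(x,z)|>w_m$. Its centered weight is at most $\bar G((m,i),x)+\bar G(x,z)+O(1)$. Put $d_1=d((m,i),x)$ and $d_2=d(x,z)$. By the Cauchy–Schwarz inequality and Lemma 3, the pair $(i,x)$ contributes at most
$$\exp\{-c(|d_1|+|d_2|)\theta^2+O(\ln m)\}.$$
Once the machine of $x$ is fixed, $(d_1,d_2)$ determines $(i,x)$ and ranges over a subset of a translate of $\mathbb Z^2$. The total contribution is therefore at most
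$$m\theta^{-4}\exp\{-cw_m\theta^2+O(\ln m)\}=o(1),$$
uniformly in $L$.

Taking means in (14) and letting $L\to\infty$, we obtain
$$e^{\Phi_m-\theta/\lambda}\le O\big((\ln m)^{5/3}\big)Ee^{\theta U}+o(1).$$
Together with Step 1, this proves (13).

*Step 3: from (13) to the tail.* Let $V=U_m/\sigma_m$, and let $Q$ be the probability measure with density $e^{tV}/Ee^{tV}$. Markov's inequality and (13), applied at $t$ and $(1\pm\eta)t$, give
$$Q\{V\ge(1+2\eta)t^2/4\}\le\exp\{t^3(-\eta^2/4+\eta^3/12+o(1))\},$$
$$Q\{V\le(1-2\eta)t^2/4\}\le\exp\{t^3(-\eta^2/4-\eta^3/12+o(1))\}.$$
Both bounds tend to zero. Changing back to $P$ on the remaining interval, we get
$$P\{V\ge(1-2\eta)t^2/4\}\ge\exp\{-(1+3\eta+o(1))t^3/6\}.$$
Choose $t^3=2(1-6\eta)\ln m$. The right-hand side becomes $m^{-1/3+\eta+6\eta^2+o(1)}$. By (6), the threshold for $U_m$ becomes $(1-2\eta)(1-6\eta)^{2/3}h_m/\lambda$, which is at least $(1-8\eta)h_m/\lambda$. ∎

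## 7 Analysis of the entire line

### 7.1 Sufficient capacities: proof of Theorem 1(a)

In this subsection, $L$ ranges over $1,2,4,\ldots$. Since $\ln(1+x)\le\min\{x,6x^{1/6}\}$, there is an absolute constant $a_0$ such that
$$\sum_LL^{1/3}\ln(1+g/L)\le a_0g^{1/3},\qquad g\ge1. \tag{15}$$
Set $\tau=\varepsilon/50$ and $b=12a_0/\tau$.

A pass has *level* $L$ if $L\le g<2L$. For $t\ge1$, let $X_{L,t}$ be the largest excess of a pass of level $L$ that ends in the block $((t-1)L,tL]$. If there is no such pass, let $X_{L,t}=-\infty$. Put
$$\xi_{L,t}=\big(b+L^{-1/3}X_{L,t}\big)^+ .$$
Every pass has $g\ge K_m\ge\max\{A,Y_m\}$. Thus, only levels $L>A/2$ occur, and a pass of level $L$ has $m=O(L)$.

**Step 1: one block.** We claim that, for $L$ larger than a constant depending only on $\delta$ and $\varepsilon$,
$$E\big[e^{\tau\xi_{L,t}};\,\xi_{L,t}>0\big]\le\tfrac14. \tag{16}$$

There are $O(L^3)$ passes in the definition of $X_{L,t}$. For one of them, write $d=d((m,j+K_m),(1,k))$, so that
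$$g=d+\Lambda_m+Y_m+s_m-1.$$
Since $s_m\ge0$, equation (7) and Lemma 3 with $\theta=L^{-1/3}$ give
$$Ee^{L^{-1/3}X}\le O(1)\exp\{-c(|d|+s_m)L^{-2/3}\}. \tag{17}$$
In particular, $E[e^{\xi_{L,t}};\xi_{L,t}>0]=O(L^3)$.

Next, we bound $P\{\xi_{L,t}>0\}$. Choose $c_0>0$ so that $\Lambda_m+Y_m\le L/2$ for $m\le c_0L$. Passes with such $m$ have $|d|+s_m\ge L/2$. By (17), the probability that any of them has $X>-bL^{1/3}$ is $O(L^3e^{-cL^{1/3}})$.

The remaining values of $m$ are of order $L$. We can cover them by $O(1)$ intervals such that, on an interval with largest element $n$,
$$(1+\varepsilon)h_m\ge(1+3\varepsilon/4)h_n .$$
Since $h_n/L^{1/3}\to\infty$, equation (7) shows that, for large $L$, a pass from this interval with $X>-bL^{1/3}$ has
$$\bar G\ge(1+\varepsilon/2)h_n/\lambda=z\sigma_n,\qquad z=(1+\varepsilon/2)\left(\tfrac14\ln n\right)^{2/3}.$$
Apply Lemma 4 with $\theta=2\sqrt z/\sigma_n$. The probability that such a pass exists is at most
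$$O\big(n^{1/3}(\ln n)^{2/3}\big)\exp\{-\tfrac43z^{3/2}\}=O\big(n^{-\varepsilon/4}(\ln n)^{2/3}\big),$$
because $(1+\varepsilon/2)^{3/2}\ge1+3\varepsilon/4$.

Thus, $P\{\xi_{L,t}>0\}\le L^{-\varepsilon/5}$ for large $L$. By Hölder's inequality, the left-hand side of (16) is $O(L^{3\tau-(1-\tau)\varepsilon/5})$, which tends to zero. This proves the claim. We choose $A$ so that (16) holds for all $L>A/2$.

**Step 2: one level.** Fix $k$. The variable $\xi_{L,t}$ depends only on the parts in $((t-3)L,tL]$. For fixed $L$, the variables whose indices $t$ lie in one residue class $r$ modulo 3 are therefore independent. Define
$$V_{L,r}=\max\Big\{\sum_{i=1}^s\xi_{L,t_i}-\frac2\tau\sum_{i=1}^{s-1}\ln(t_{i+1}-t_i)\Big\}.$$
The maximum is over sequences $1\le t_1<\cdots<t_s\le k$ in class $r$ for which all $\xi_{L,t_i}>0$. The empty sequence is allowed and has value zero.

Bound the exponential of the maximum by the sum of the exponentials. Independence, (16), and $\sum_{j\ge1}j^{-2}<2$ give
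$$Ee^{\tau V_{L,r}}\le1+k\sum_{s\ge1}4^{-s}2^{s-1}\le1+k .$$
By Jensen's inequality,
$$EV_{L,r}\le\tau^{-1}\ln(1+k). \tag{18}$$

**Step 3: all levels.** Consider any chain that ends at $k$. A pass of level $L$ that ends in block $t$ satisfies
$$X\le L^{1/3}(\xi_{L,t}-b)\le L^{1/3}\xi_{L,t}-\tfrac b2g^{1/3}.$$
By (15), the total excess of the chain is at most
$$\sum_{A/2<L\le k}L^{1/3}\Big[\sum_{\text{passes of level }L}\xi_{L,t}-\frac6\tau\sum_{\text{all passes}}\ln(1+g/L)\Big]. \tag{19}$$

Distinct passes of level $L$ in the chain end in distinct blocks. Suppose that two of them end in blocks $t<t'$. The passes of all levels between these two endpoints have total length greater than $(t'-t-1)L$. By the subadditivity of $\ln(1+x)$, they contribute at least $\ln(t'-t)$ to the last sum in (19).

Assign one third of that sum to each residue class. The bracket in (19) is then at most $V_{L,0}+V_{L,1}+V_{L,2}$. This bound does not depend on the chain. By (18), the largest total excess of a chain ending at $k$ has mean $O(k^{1/3}\ln(1+k))$.

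Finally, $\sum_{k_0}Ee^{\theta_0\bar G(N,1;k_0)}<\infty$ by Lemma 3, so $\sup_{k_0}\bar G(N,1;k_0)$ has finite mean. Equation (9) now gives $ET_k\le k/\lambda+o(k)$ as $k\to\infty$ with the line fixed. By Fatou's lemma, $1/\nu\le1/\lambda$. ∎

### 7.2 Insufficient capacities: proof of Theorem 1(b)

At least $\varepsilon n/2$ of the indices in the hypothesis lie in $[\varepsilon n/2,n]$. For each such $m$, consider the straight paths from $(m,K_m)$. On machine $M_r$, they visit only parts within $w_n$ of
$$K_m-1+\Lambda_m-\Lambda_{r-1}.$$
The sequence $K_m$ is nondecreasing, and $\Lambda_{m'}-\Lambda_m\ge c(m'-m)$ for $m'>m$. Hence, indices that differ by a sufficiently large multiple of $w_n$ use disjoint sets of sites. We can select at least $cn^{1/3}/\ln n$ indices with this spacing. Their variables $U_m$ are independent, and all their straight paths end by part
$$k^*=\lceil Y_n+h_n+\Lambda_n+w_n\rceil=O(n).$$

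Apply Lemma 5 with $\eta=\varepsilon/16$. Except with probability at most $\exp\{-cn^\eta/\ln n\}$, some selected index has $U_m\ge(1-\varepsilon/2)h_m/\lambda$. By (7), there is then a pass $(0,m,k)$ with $k\le k^*$ and
$$X(0,m,k)\ge\varepsilon h_m/(2\lambda)\ge1,$$
provided that $n$ is large.

Let $\kappa$ be the first $k\le k^*$ for which some pass $(0,m,k)$ has excess at least one, and set $\Gamma=1$. If there is no such $k$, set $\kappa=k^*$ and $\Gamma=-k^*/\lambda$. Then $\kappa$ is a stopping time, $\Gamma$ is $\mathcal F_\kappa$-measurable, and $E\Gamma>0$ for large $n$. The inequality of Lemma 1 holds at $M_1$, by (8) in the first case and by the monotonicity of $T_k$ in the second. Hence, $\nu<\lambda$ once $A$ is large enough. ∎

### 7.3 Equal buffers with a reserve: proof of Theorem 2

The function $y(\lambda)=\lambda(1-\lambda)/(p-\lambda)$ increases from $0$ to $\infty$ on $(0,p)$. It satisfies
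$$y(\nu^*)=C,\qquad y'(\nu^*)=\Delta/(p-\nu^*).$$
Condition (1) holds with a single $\delta$ for all $\lambda$ near $\nu^*$. Put $f(m)=m^{1/3}(\ln m)^{2/3}$. The ratio $h_m/f(m)$ does not depend on $m$, is continuous in $\lambda$, and equals $\beta$ at $\lambda=\nu^*$.

*(a)* Under CONWIP, $K_m=1+R+C(N-1)$ for all $m\ge2$. For fixed $\lambda$ and large $N$, Theorem 1(a) applies if $y(\lambda)<C$, and Theorem 1(b) applies if $y(\lambda)>C$.

*(c)* Take $\lambda=\nu^*$, so that $K_m-Y_m=R+1-C$. For large $N$, Theorem 1(a) applies if $R\ge(1+2\varepsilon)h_N$. If $R\le(1-2\varepsilon)h_N$, Theorem 1(b) applies to the indices in $[(1-\varepsilon)N,N]$, on which $h_m\ge(1-\varepsilon)h_N$. Let $\varepsilon\to0$.

*(b)* The limit exists because $\nu_N(R)$ is nonincreasing in $N$. By (c), $\nu_N(R)<\nu^*$ for some $N$, so $\nu_\infty(R)<\nu^*$.

Fix $\gamma>0$. For large $R$, define $\lambda$ by $y(\lambda)=C-\zeta$, where
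$$\zeta=\frac{4\gamma\beta^3}{3}\,\frac{(\ln R)^2}{R^2}.$$
Uniformly in $m\ge2$, we have $K_m-Y_m=(1+o(1))(R+\zeta m)$ and $h_m=(1+o(1))\beta f(m)$.

Suppose that $\gamma>1$. The arithmetic-geometric mean inequality gives
$$R+\zeta m\ge3(R^2\zeta m/4)^{1/3}=\gamma^{1/3}\beta m^{1/3}(3\ln R)^{2/3}.$$
For $m\le R^3$, the right-hand side is at least $\gamma^{1/3}\beta f(m)$. For $m>R^3$,
$$\zeta m/f(m)\ge\zeta R^2/(3\ln R)^{2/3}\to\infty.$$
Also, $K_m\ge R\to\infty$. Theorem 1(a) thus gives $\nu_N(R)\ge\lambda$ for all $N$ when $R$ is large.

Suppose that $\gamma<1$, and let $n=\lfloor R/(2\zeta)\rfloor$. For large $R$, $n\le R^3$. Moreover, $\ln n\sim3\ln R$, and hence
$$R+\zeta n\sim\tfrac32R\sim\gamma^{1/3}\beta f(n).$$
For a sufficiently small fixed $\varepsilon$, Theorem 1(b) applies to the indices in $[(1-\varepsilon)n,n]$. It gives $\nu_N(R)<\lambda$ for all $N\ge R^3$ when $R$ is large.

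In both cases,
$$\nu^*-\lambda\sim\frac{\zeta}{y'(\nu^*)}=\gamma\,\frac{p(1-p)C^2}{12\Delta}\,\frac{(\ln R)^2}{R^2}.$$
Letting $\gamma\to1$ from both sides proves (4). ∎

### 7.4 Comparison with the IB policy: proof of Theorem 3

Under IB, a delay travels back upstream through every machine. We show that it accumulates processing time in both directions.

Take $\eta=1/16$. Consider the straight paths from $\lceil N^{1/3-\eta/2}\rceil$ sites of $M_N$, starting with $(N,1)$ and spaced $\lceil2w_N\rceil+1$ parts apart. Paths from different starting sites use disjoint sets of sites. By Lemma 5, one of them has nonnegative centered weight with probability at least $1-\exp(-N^{\eta/2})$. Extend that path back to $(N,1)$ along $M_N$. For large $N$, we obtain
$$\bar G(N,1;k)\ge-N^{1-\eta/3}$$
for some $k\le k^*$, where $k^*=O(N)$ is deterministic.

Let $\kappa_1$ be the first such $k$, or $k^*$ if there is none. In all cases, $\bar G(N,1;\kappa_1)\ge-O(N)$. Therefore, $\Gamma_1=\bar G(N,1;\kappa_1)$ satisfies $E\Gamma_1\ge-o(N)$.

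Let $B_r=\sum_{m=2}^r(1+C_m)$, so that $B_1=0$ and $B_N=K^I$. Define
$$S'(r,k)=S(r,\kappa_1+k+B_r),\qquad k\ge1.$$
This array has the law of $S$ and is independent of $\mathcal F_{\kappa_1}$. Repeat the preceding construction for $S'$, with the machines traversed in the order $M_1,\ldots,M_N$. This gives $\kappa_2$ and $\Gamma_2$, with $E\Gamma_2\ge-o(N)$.

Each step of a path in the new array corresponds to an argument of the IB recursion. Hence, with $\kappa=\kappa_1+\kappa_2+K^I$,
$$D(N,j+\kappa^j)\ge D(N,j)+\kappa^j/\lambda+\Gamma^j,\qquad \Gamma=\Gamma_1+\Gamma_2+\frac{2Y_N-K^I}{\lambda}.$$
The construction examines no part beyond $\kappa$, so $\kappa$ is a bounded stopping time and $\Gamma$ is $\mathcal F_\kappa$-measurable. Finally, $E\Gamma\ge\varepsilon N/\lambda-o(N)>0$ for large $N$, and Lemma 1 applies. ∎

## 8 Numerical illustration

Table 1 evaluates our formulas for the balanced lines with $p=0.6$ studied by Liberopoulos (2018). It also quotes his simulation estimates for 10 machines and no reserve (his Tables S5 and S7). We ran no new simulations. The long-line bound for IB follows from Theorem 3. It is obtained by replacing $C$ with $(1+C)/2$ in the formula for $\nu^*$.

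**Table 1.** Long-line constants and published throughput estimates for $p=0.6$.

| | $C=1$ | $C=5$ | $C=10$ |
|---|---|---|---|
| CONWIP limit $\nu^*$ | 0.3675 | 0.5505 | 0.5756 |
| Coefficient of $(\ln R)^2/R^2$ in (4) | 0.0158 | 0.1021 | 0.2031 |
| Margin coefficient $\beta$ | 0.401 | 1.964 | 3.945 |
| Long-line upper bound for IB | 0.3675 | 0.5168 | 0.5551 |
| Simulated CONWIP, $N=10$ | 0.3831 | 0.5515 | not reported |
| Simulated EB, $N=10$ | 0.3599 | 0.5392 | 0.5688 |
| Simulated IB, $N=10$ | 0.3483 | 0.5126 | 0.5529 |

We make the following observations:

(1) The simulated EB throughput is already below $\nu^*$ at $N=10$. By Theorem 2(b), the advantage of CONWIP over an even allocation persists in the long-line limit for every $p$ and $C$.

(2) For $C=5$ and $C=10$, the bound for IB is strictly below $\nu^*$. This is true for every $C\ge2$. For such $C$, an EB line with a sufficiently large fixed reserve outperforms an IB line with the same buffers at all sufficiently large lengths.

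(3) Our formulas are asymptotic and involve logarithms. The table does not establish their accuracy for small $N$ or $R$.

## 9 Conclusions

Under assumption (1), we determined the critical echelon capacities of a long Bernoulli line to second order. They equal the mean WIP of the line without blocking plus the margin $h_m$. For identical machines and equal buffers, a reserve of $R$ places at the end of the line leaves a long-line throughput gap to CONWIP of order $(\ln R)^2/R^2$, with the constant given in (4). Nearly all the benefit of pooling is thus available while almost all the space remains distributed along the line.

Three issues remain open. The constant $A$ in Theorem 1 has not been evaluated, and a usable value would turn part (a) into a design rule for short lines. Part (b) requires a fixed fraction of the capacities to be tight, so it does not decide allocations in which only a few are. Finally, the proofs use the geometric processing times through Lemma 2, and it would be of interest to know whether the same exponents hold for machines with breakdowns and repairs.
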